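# A Short Convergence Proof for a Modified Dai–Liao Conjugate Gradient Method with Bounded Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lu, Li, and Pham gave a global convergence theorem, $\liminf_{k\to\infty}\|g_k\|=0$, for a modified Dai–Liao method on nonconvex functions. They assume a bounded level set, a Lipschitz continuous gradient, and a bounded Dai–Liao parameter. This paper gives a short, self-contained proof of their theorem with three features: (i) It rests on one estimate, which says that a small step size contracts the search direction. (ii) It needs no Zoutendijk condition, no case analysis, and no proof that $x_{k+1}-x_k\to0$. (iii) It keeps their bound on the parameter, but requires only the weak Wolfe–Powell line search and a continuously differentiable function that is bounded below.

## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ be continuously differentiable. A conjugate gradient (CG) method for the problem

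$$\min f(x),\qquad x\in\mathbb R^n, \tag{1}$$

starts from a point $x_0$ and the direction $d_0=-g_0$, and iterates

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_{k+1}=-g_{k+1}+\beta_{k+1}d_k, \tag{2}$$

where $g_k=\nabla f(x_k)$ and $\alpha_k>0$ is the step size. Write $s_k=\alpha_kd_k$ and $y_k=g_{k+1}-g_k$, and let $\|\cdot\|$ be the Euclidean norm. The Dai–Liao (DL) formula [1] with parameter $t_k$ is

$$\beta_{k+1}=\frac{g_{k+1}^Ty_k-t_k\,g_{k+1}^Ts_k}{d_k^Ty_k}. \tag{3}$$

Dai and Liao took $t_k$ constant. Hager and Zhang showed that $t_k=\theta\|y_k\|^2/s_k^Ty_k$ gives sufficient descent, first for $\theta=2$ [2] and then for every $\theta>1/4$ [3]. A recent account of other choices is given in [4]. For nonconvex functions, both [1] and [2] truncate formula (3) and adapt the analysis of Gilbert and Nocedal [5].

Lu, Li, and Pham [6] use (3) without truncation, together with the line search of Yuan, Wei, and Lu (YWL) [7]. Their main result [6, Theorem 2] is that $\liminf_{k\to\infty}\|g_k\|=0$ when the level set is bounded, the gradient is Lipschitz continuous near it, and their parameter is bounded above. Their argument has five stages:

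1. sufficient descent, whose proof is referred to another paper;
2. the Zoutendijk condition $\sum(g_k^Td_k)^2/\|d_k\|^2<\infty$;
3. the bound $\sum\|d_k\|^{-2}<\infty$, if the theorem fails;
4. a two-case argument for $s_k\to0$, whose second case is referred to an analogous proof in [8];
5. a bound on $|\beta_k|$, and from it a bound on $\|d_k\|$ that contradicts stage 3.

This is the only earlier proof of the theorem that we know. Below, stage 1 is proved in full, and stages 2–5 are replaced by a one-step estimate of the form

$$\|d_{k+1}\|\le C\left(\sqrt{\alpha_k}+\alpha_k\right)\|d_k\|.$$

If the gradients stayed away from zero, the step sizes would tend to zero. The estimate would then force $d_k\to0$, which sufficient descent forbids.

Three ingredients come from earlier work. Lemma 1 and its proof are those of Hager and Zhang [2, 3]; see also [4, (1.7)]. The principle that a short step makes $\beta_k$ small is Property (∗) of [5] and is also used in [6]. There, shortness is measured by $\|s_k\|$; measuring it by $\alpha_k$ is what removes stage 4. Finally, using a bound on $\|y_k\|^2/s_k^Ty_k$ goes back to Powell's analysis of the BFGS method [9]. Our contribution is to notice that the hypotheses of [6] already contain such a bound and to derive the estimate above from it.

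Section 2 describes the method, Section 3 contains the proof, and Section 4 concludes.

## 2. The Modified DL Conjugate Gradient Method

Fix $\theta>1/4$. The parameter of [6], called $t^*$ there, is the maximum of $\theta\|y_k\|^2/s_k^Ty_k$ and a number obtained from a modified secant equation. The value of that number plays no role in the proof, so we allow any

$$t_k\ge\theta\,\frac{\|y_k\|^2}{s_k^Ty_k}. \tag{4}$$

The YWL line search [7] has constants $0<\delta_1<\delta<1/2$ and $\delta<\sigma<1$, and requires

$$
\begin{aligned}
f(x_{k+1})&\le f(x_k)+\delta\alpha_kg_k^Td_k+\alpha_k\min\left\{-\delta_1g_k^Td_k,\ \tfrac12\delta\alpha_k\|d_k\|^2\right\},\\
g_{k+1}^Td_k&\ge\sigma g_k^Td_k+\min\left\{-\delta_1g_k^Td_k,\ \delta\alpha_k\|d_k\|^2\right\}.
\end{aligned}\tag{5}
$$

The first minimum is at most $-\delta_1g_k^Td_k$, and the second is nonnegative when $g_k^Td_k<0$. Along a descent direction, (5) therefore implies the weak Wolfe–Powell (WWP) conditions

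$$f(x_{k+1})\le f(x_k)+\rho\,\alpha_kg_k^Td_k, \tag{6}$$

$$g_{k+1}^Td_k\ge\sigma g_k^Td_k, \tag{7}$$

with $\rho=\delta-\delta_1$. We analyze the following algorithm.

**Algorithm 1.**

- *Step 0:* Take $x_0\in\mathbb R^n$, $\theta>1/4$, and $0<\rho<\sigma<1$. Put $d_0=-g_0$ and $k=0$.
- *Step 1:* If $g_k=0$, stop.
- *Step 2:* Take $\alpha_k>0$ such that $x_{k+1}=x_k+\alpha_kd_k$ satisfies (6) and (7).
- *Step 3:* Take $t_k$ satisfying (4), and form $d_{k+1}$ from (2) and (3).
- *Step 4:* Increase $k$ by one and return to Step 1.

The induction in Lemma 1 below shows that $d_k$ is a descent direction before it uses the line search along $d_k$. Hence the iterates of the YWLDL algorithm of [6], which uses (5), are iterates of Algorithm 1. The stopping tolerance is set to zero, as usual in a convergence analysis.

## 3. Convergence Analysis

**Assumption 1.**

(i) The function $f$ is continuously differentiable and bounded below.

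(ii) There is a constant $H>0$ such that $t_k\le H$ for all $k$.

**Remark 1.** Both parts follow from the hypotheses of [6]. There $f$ is continuously differentiable and the level set $\{x: f(x)\le f(x_0)\}$ is bounded, hence compact, which gives (i). Part (ii) is the standing assumption [6, Remark 2, inequality (30)], under which their Theorem 2 is stated and proved.

Throughout, $\lambda=1-1/(4\theta)\in(0,1)$.

**Lemma 1.** *At every iteration of Algorithm 1 with $g_k\neq0$,*

$$-g_k^Td_k\ge\lambda\|g_k\|^2, \tag{8}$$

$$d_k^Ty_k\ge(1-\sigma)(-g_k^Td_k)>0. \tag{9}$$

*In particular, the denominators in (3) and (4) are positive.*

*Proof.* Inequality (8) holds for $k=0$. Suppose it holds for $k$. Then $d_k$ is a descent direction, and (7) gives (9). Put

$$r_k=\frac{g_{k+1}^Td_k}{d_k^Ty_k}=\frac{g_{k+1}^Ts_k}{s_k^Ty_k}.$$

By (3), (4), and completing the square,

$$\beta_{k+1}\,g_{k+1}^Td_k=r_k\,g_{k+1}^Ty_k-t_kr_k^2\,s_k^Ty_k\le g_{k+1}^T(r_ky_k)-\theta\|r_ky_k\|^2\le\frac{\|g_{k+1}\|^2}{4\theta}.$$

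By (2), this is (8) for $k+1$. $\square$

**Lemma 2.** *Suppose that Assumption 1(ii) holds, and put $c=1/\sqrt{(1-\sigma)\lambda}$ and $\varepsilon_k=\sqrt{H\alpha_k/\theta}$. At every iteration of Algorithm 1 with $g_k\ne0$,*

$$\|d_{k+1}\|\le\left(2(c+\varepsilon_k)\varepsilon_k+\frac{H\alpha_k}{1-\sigma}\right)\|d_k\|. \tag{10}$$

*Proof.* Let $q_k=\sqrt{d_k^Ty_k}>0$. Then

$$\|g_k\|\le c\,q_k,\qquad \|y_k\|\le\varepsilon_kq_k,\qquad q_k\le\varepsilon_k\|d_k\|.$$

The first inequality combines (8) and (9). The second holds because (4) gives $\theta\|y_k\|^2\le t_ks_k^Ty_k\le H\alpha_kq_k^2$. The third follows from the second and $q_k^2\le\|d_k\|\|y_k\|$. Since $g_{k+1}=g_k+y_k$, we get

$$\|g_{k+1}\|\le(c+\varepsilon_k)q_k\le(c+\varepsilon_k)\varepsilon_k\|d_k\|. \tag{11}$$

By (9), the number $1-r_k=-g_k^Td_k/d_k^Ty_k$ lies in $(0,1/(1-\sigma)]$, so $|r_k|\le1/(1-\sigma)$. Thus (3) gives

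$$|\beta_{k+1}|\le\frac{\|g_{k+1}\|\|y_k\|}{q_k^2}+t_k\alpha_k|r_k|\le(c+\varepsilon_k)\varepsilon_k+\frac{H\alpha_k}{1-\sigma}. \tag{12}$$

Substituting (11) and (12) into $\|d_{k+1}\|\le\|g_{k+1}\|+|\beta_{k+1}|\|d_k\|$ proves (10). $\square$

**Theorem 1.** *Under Assumption 1, Algorithm 1 either stops at a stationary point or generates a sequence with*

$$\liminf_{k\to\infty}\|g_k\|=0.$$

*Proof.* Otherwise there is $\tau>0$ with $\|g_k\|\ge\tau$ for all $k\geq 0$. By (6) and (8),

$$f(x_k)-f(x_{k+1})\ge\rho\lambda\tau^2\alpha_k.$$

Since $f$ is bounded below, $\alpha_k\to0$. The factor in (10) therefore tends to zero, so $d_k\to0$. But (8) and the Cauchy–Schwarz inequality give $\|d_k\|\ge\lambda\|g_k\|\ge\lambda\tau$, a contradiction. $\square$

**Remark 2.** By Section 2 and Remark 1, Theorem 1 contains [6, Theorem 2] for all admissible $\theta$, $\delta$, $\delta_1$, $\sigma$, and $H$. As in [6], the bound $t_k\le H$ is a hypothesis on the generated sequence, and no claim is made for runs with an unbounded parameter.

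## 4. Conclusion

The two bounds $\theta\|y_k\|^2/s_k^Ty_k\le t_k\le H$, with $\theta>1/4$, account for the convergence of the modified DL method. The lower bound gives sufficient descent, and the two together make a small step size contract the search direction. For a continuously differentiable function that is bounded below, this gives the theorem of Lu, Li, and Pham under any WWP line search. The bounded level set, the Lipschitz assumption, and the additional terms of the YWL line search are not needed.

## References

[1] Y.-H. Dai and L.-Z. Liao, "New conjugacy conditions and related nonlinear conjugate gradient methods," *Applied Mathematics and Optimization*, vol. 43, no. 1, pp. 87–101, 2001.

[2] W. W. Hager and H. Zhang, "A new conjugate gradient method with guaranteed descent and an efficient line search," *SIAM Journal on Optimization*, vol. 16, no. 1, pp. 170–192, 2005.

[3] W. W. Hager and H. Zhang, "A survey of nonlinear conjugate gradient methods," *Pacific Journal of Optimization*, vol. 2, no. 1, pp. 35–58, 2006.

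[4] S. Babaie-Kafaki, M. Kimiaei, and Z. Aminifard, "From a scalar to a matrix setting for the Dai–Liao parameter," arXiv:2607.17337, 2026.

[5] J. C. Gilbert and J. Nocedal, "Global convergence properties of conjugate gradient methods for optimization," *SIAM Journal on Optimization*, vol. 2, no. 1, pp. 21–42, 1992.

[6] J. Lu, Y. Li, and H. Pham, "A modified Dai–Liao conjugate gradient method with a new parameter for solving image restoration problems," *Mathematical Problems in Engineering*, vol. 2020, 2020.

[7] G. Yuan, Z. Wei, and X. Lu, "Global convergence of BFGS and PRP methods under a modified weak Wolfe–Powell line search," *Applied Mathematical Modelling*, vol. 47, pp. 811–825, 2017.

[8] G. Yuan, Z. Wei, and Y. Yang, "The global convergence of the Polak–Ribière–Polyak conjugate gradient algorithm under inexact line search for nonconvex functions," *Journal of Computational and Applied Mathematics*, vol. 362, pp. 262–275, 2019.

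[9] M. J. D. Powell, "Some global convergence properties of a variable metric algorithm for minimization without exact line searches," in *Nonlinear Programming*, SIAM–AMS Proceedings, vol. 9, pp. 53–72, American Mathematical Society, Providence, RI, 1976.
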